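# The Computational Price of Optimal Arms Identification with Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Arms identification with Knapsacks (OAK) asks for the support of the optimal solution of a linear program whose columns are seen only through noisy samples. The program itself is solvable in polynomial time. We show that, unless NP ⊆ BPP, its support cannot be learned both efficiently and with a near-optimal number of samples, and we determine the loss. Let $\rho$ be the distance from an instance to the nearest one with different optimal arms. Up to factors polynomial in the dimensions and the inverse per-round budget, identification with confidence $1-\delta$ takes $\rho^{-2}\log(1/\delta)$ pulls. We give a polynomial-time algorithm that takes $\rho^{-4}\log(1/\delta)$ pulls, and prove that no polynomial-time algorithm improves the exponent 4. If the consumption is known, the loss is not bounded by any polynomial. With a fixed budget and $m$ arms, we find the minimax error exponent up to a universal constant, and show that polynomial time costs a factor $m^{1-o(1)}$ in it.

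## 1. Introduction

In best arm identification, a learner samples candidate decisions in order to find the best one. When decisions consume limited resources, as in bandits with knapsacks (BwK; Badanidiyuru et al., 2013), the benchmark is a mixture of arms given by a linear program (LP). Li et al. (2023) introduced the OAK problem, in which the learner must name the arms of this mixture. Examples are the treatments to keep after a trial and the prices to offer for a limited stock.

The basic question about OAK is whether it has an efficient algorithm with near-optimal sample complexity, as best arm identification does (Karnin et al., 2013; Garivier & Kaufmann, 2016). Earlier bounds for OAK and related tasks use gaps between vertices, LP values or bases (Li et al., 2021; 2023; Tang et al., 2024). A positive answer looks plausible. The offline problem is easy, and for combinatorial semi-bandits a linear maximization oracle is enough for asymptotic optimality (Tzeng et al., 2023).

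OAK has a feature that changes the answer. The learner reports only which arms are used, and need not report their weights or the binding resources. Exponentially many LP bases can share one answer. The answer can therefore be far more stable than the optimal basis, and an optimal learner must exploit this. We prove that recognizing this stability is NP-hard, and we find how much of it an efficient learner can still use.

### 1.1. Our contributions

Write $L=\log(1/\delta)$. The table summarizes our results. Pull counts omit logarithms and factors polynomial in the number of arms $m$, the number of resources $d$ and the inverse per-round budget. The negative results in the last column assume NP ⊄ BPP and hold for every $\eta>0$.

| Setting | Unlimited computation | Polynomial time |
|---|---|---|
| Fixed confidence: pulls | $\rho^{-2}L$ | $\rho^{-4}L$, but not $\rho^{-4+\eta}L$ |
| Fixed confidence with known consumption: pulls | $\rho_\mu^{-2}L$ | no polynomial bound |
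| Fixed budget $T$, complexity at most $h$: error exponent | $\Theta(T/h)$ | $\Omega(T/(mh))$, but not $T/(m^{1-\eta}h)$ |

Here $\rho_\mu$ is the analogue of $\rho$ when only rewards may change.

First, our main result is that efficiency squares the instance complexity of OAK (Theorems 3.2, 3.3 and 4.3). The loss is in the rate, so no factor polynomial in $m$ and $d$ can absorb it. A polynomial second-order term cannot absorb it either. Thus an efficient algorithm that is optimal as $\delta\to0$ must have a super-polynomial burn-in.

Second, we prove an embedding theorem (Theorem 4.1). The optimal arms of an instance can encode the values of arbitrary CNF formulas at a hidden assignment, and nothing else about that assignment. The encoding survives perturbation of every entry. All our hardness results follow from it.

Last, we treat the original setting, in which the knapsacks also limit exploration (Section 5). We give a minimax-optimal algorithm, and show that no efficient algorithm has an essentially better guarantee than splitting the budget equally. Equal splitting finds the optimal arms with about $\rho^{-2}$ pulls. So the squaring above is the price of knowing when to stop.

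## 2. Problem Setup and Technical Preliminaries

For a matrix $\theta$, we write $\theta_i$ for its $i$-th column and $\|\theta\|_\infty$ for its largest absolute entry. The norm $\|\cdot\|$ is Euclidean, and $\tilde O$ hides logarithmic factors.

### 2.1. Problem setup

There are $m$ arms, $d$ resources besides time, and a per-round budget $b\in(0,1]$. A pull of arm $i$ returns a reward and $d$ consumptions. This vector lies in $[0,1]^{d+1}$, is independent of the past, and has independent coordinates. Its unknown mean is $\theta_i=(\mu_i,C_{1i},\dots,C_{di})$, and we write $\theta=(\mu,C)$. The learner may also idle. This null action is not one of the $m$ arms and is not part of the answer.

We consider two protocols.

* **Fixed budget.** The learner has $T$ rounds and $B=bT$ units of each resource, and must answer before exceeding any of these limits.
* **Fixed confidence.** The learner is given $\delta\le1/10$ and decides when to stop. It is *$\delta$-correct* if, on every instance satisfying Assumption 2.1, it stops with a wrong answer with probability at most $\delta$. We count its pulls. The smallest horizon whose knapsacks hold a run of $N$ pulls lies between $N$ and $\lceil N/b\rceil$.

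A randomized algorithm is *efficient* if its running time is polynomial in $m$, $d$, the bit length of its inputs and observations, and the number of pulls (or $T$).

### 2.2. Linear relaxation

For any real matrix $\theta=(\mu,C)$, let

$$\mathrm{OPT}=\max_{x\in\mathcal D(\theta)}\mu^\top x,\qquad \mathcal D(\theta)=\{x\ge0:\ \mathbf 1^\top x\le1,\ Cx\le b\mathbf 1\}.\tag{1}$$

The dual minimizes $b\|w\|_1+w_0$ over $w\ge0$ and $w_0\ge0$, subject to nonnegative reduced costs $R_i=w^\top C_i+w_0-\mu_i$.

**Assumption 2.1** (Li et al., 2021; 2023). Program (1) has exactly one optimal solution, and that solution is non-degenerate.

The assumption fails only on a set of measure zero. Call $\theta$ *stable* if one set $\mathcal X^*(\theta)$ is the support of every optimal solution for every matrix near $\theta$. Assumption 2.1 implies stability. The learner must output $\mathcal X^*(\theta)$.

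Let $\mathrm{Alt}(\theta)$ be the set of real matrices that have an optimal solution with a different support. The *stability radius* is

$$\rho(\theta)=\inf_{\lambda\in\mathrm{Alt}(\theta)}\|\lambda-\theta\|_\infty .$$

We have $\rho\le1$, since replacing $\mu$ by $\mathbf 0$ or by $\mathbf 1$ gives an alternative.

### 2.3. Tools for lower bounds

A *standard instance* has Bernoulli observations, all means in $[1/4,3/4]$ and $b=1/2$, and satisfies Assumption 2.1.

We use the change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) in the following form. If $E$ is an event of a run of bounded length and $N_i$ counts the pulls of arm $i$, then

$$\sum_i\mathbb E_\theta[N_i]\,\mathrm{KL}(\theta_i,\lambda_i)\ \ge\ \mathbb P_\theta(E)\log\frac1{\mathbb P_\lambda(E)}-\log2.\tag{2}$$

For Bernoulli laws, $\mathrm{KL}(p,q)\le(p-q)^2/(q(1-q))$. In particular, the divergence between the means $1/2\pm\epsilon$ is at most $18\epsilon^2$ when $\epsilon\le1/8$.

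For Bernoulli instances, $\mathbb P_\theta(E)$ is continuous in $\theta$. Let $\theta$ be stable, with entries in $(1/4,3/4)$ and $b=1/2$. A guarantee that holds uniformly on the standard instances near $\theta$ then holds at $\theta$ too. We refer to this as *continuity*. It spares us from checking Assumption 2.1 for the instances we construct.

## 3. GapOAK Algorithm and Complexity Measure

This section gives an efficient fixed-confidence algorithm and compares its cost with the instance optimum.

### 3.1. GapOAK algorithm

Let $\mathrm{OPT}^{-i}$ be the value of (1) with $x_i=0$. Let $\mathrm{OPT}^{+i}$ be its value when $x_i\ge0$ is relaxed to $x_i\ge-1$. Define

$$G_i=\mathrm{OPT}-\mathrm{OPT}^{-i},\qquad S_i=\mathrm{OPT}^{+i}-\mathrm{OPT}.$$

If $G_i>0$, every optimal solution uses arm $i$. If $S_i>0$, none does. Indeed, an optimal solution with $x_i>0$ would be a local, and hence global, optimum of the relaxed program.

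The deletion gap $G_i$ and the method of comparing LP values come from Li et al. (2021; 2023). The gap $S_i$ lets us reject an arm without identifying the binding resources.

**Algorithm 1** GapOAK

```
Input: confidence δ
for p = 1, 2, ... do
    ζ ← 2^(−p)
    Pull each arm ⌈log(4m(d+1)p²/δ) / (2ζ²)⌉ times
    Compute the gaps Ĝ_i and Ŝ_i from this phase's empirical means
    if max(Ĝ_i, Ŝ_i) > 24ζ/b for every arm i then
        Output {i : Ĝ_i > 24ζ/b} and stop
end for
```

### 3.2. Complexity measure

The cost of GapOAK is governed by $\Gamma=\min_i\max(G_i,S_i)$. This quantity is never much smaller than the square of the stability radius.

**Theorem 3.1.** *Every stable instance satisfies $\Gamma\ge b^4\rho^2/484$.*

*Proof sketch.* A gap of size $\Gamma$ yields a primal-dual pair with duality gap at most $\Gamma$ that treats one arm wrongly. We delete the weights whose complementary slack exceeds $\sqrt\Gamma$, which have total mass at most $\sqrt\Gamma$. A change of $O(\sqrt\Gamma/b^2)$ in the data then makes the pair exactly optimal. See Appendix A. □

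### 3.3. Theoretical result

**Theorem 3.2.** *GapOAK is efficient and $\delta$-correct. On every stable instance, with probability at least $1-\delta$, it outputs $\mathcal X^*$ within $\tilde O(mb^{-10}\rho^{-4}L)$ pulls.*

With unlimited computation the rate is $\rho^{-2}$, instance by instance.

**Theorem 3.3.** *Some $\delta$-correct algorithm stops within $\tilde O(m\rho^{-2}L)$ pulls with probability at least $1-\delta$. Conversely, on each standard instance with $\rho<1/8$, every $\delta$-correct algorithm makes at least $L/(20(d+1)\rho^2)$ pulls in expectation.*

Both proofs are in Appendix B.

## 4. Formula Embedding and Lower Bound

We now show that the exponent in Theorem 3.2 cannot be improved.

### 4.1. The embedding

Let $F=(\varphi_1,\dots,\varphi_M)$ be a list of CNF formulas over a variable set $V$. Each formula has at least one clause, no clause is empty, and no variable occurs twice in a clause. Clauses of different formulas are regarded as distinct. For $y\in\mathbb R^V$, a literal has value $\ell(y)=y_v$ if it is $v$, and $\ell(y)=-y_v$ if it is $\neg v$. An assignment is a vector $\sigma\in\{\pm1\}^V$, with $+1$ meaning true.

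Create one arm for each variable $v$, one for each clause $c$, a *flag* arm for each formula $\varphi_k$, and a *filler* arm $0$. Let $m\ge4$ be the number of arms. Fix

$$0<\tau\le\gamma\le\frac1{1024m},\qquad \epsilon=8m\gamma\tau,\qquad r=\frac{\tau}{512m}.$$

Rescale the weights as $\xi_i=4mx_i$, and write $y_v=\xi_v-2$, $z_c=\xi_c$ and $t_k=\xi_k$. Create one resource for each of the constraints

$$\pm y_v-1\le0\ \ (v\in V),\qquad \tau\ell(y)-z_c\le0\ \ (\ell\in c),\qquad t_k+\frac\tau2-z_c\le0\ \ (c\in\varphi_k).\tag{3}$$

Then $d\le m^2$. Write the $j$-th constraint as $f_j(\xi)=f_j(0)+\sum_if_{ji}\xi_i\le0$, with $f_{j0}=0$. The instance $\theta(F,\sigma)$ has $b=1/2$, Bernoulli observations, and

$$C_{ji}=\frac12+\frac18\Big(f_{ji}+\frac{f_j(0)}{4m}\Big),$$

$$\mu_v=\frac12+\epsilon\sigma_v,\qquad \mu_c=\frac12-2\gamma,\qquad \mu_k=\frac12+\gamma,\qquad \mu_0=\frac12 .$$

All entries lie in $(1/4,3/4)$. Only the rewards of the variable arms depend on $\sigma$.

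Say that $U\subseteq V$ *certifies* $\sigma$ if all assignments that agree with $\sigma$ on $U$ give each formula the same value. The set $V$ always certifies $\sigma$.

**Theorem 4.1.** *Let $U$ certify $\sigma$, and let $\theta=\theta(F,\sigma)$. Let $\lambda$ be a matrix whose rewards are within $\gamma/16$ of those of $\theta$, and whose consumptions are within $r$. Suppose also that*

$$\|\lambda_v-\theta_v\|_\infty+\|\lambda_0-\theta_0\|_\infty\le\epsilon/4\quad\text{for all }v\in U.$$

*Then every optimal solution for $\lambda$ uses all arms other than flags, and it uses flag $k$ if and only if $\sigma$ satisfies $\varphi_k$.*

*Proof sketch.* The rewards push each $z_c$ down and each $t_k$ up. So $t_k$ is essentially $\tau(\min_c\max_{\ell\in c}\ell(y)-1/2)_+$, which evaluates the formula at $y$. This evaluation tolerates perturbations of order $\gamma$ in the rewards and $\tau/m$ in the constraints. Its effect on the objective is only of order $m\gamma\tau$, so a reward difference of size $\epsilon$ suffices to set $y_v$ to $\sigma_v$. See Appendix C. □

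Taking $\gamma=\tau$ produces two scales, one the square of the other.

**Corollary 4.2.** *Let $\varphi$ be false at $-\mathbf 1$, let $\gamma=\tau$, and let $\theta=\theta(\varphi,-\mathbf 1)$. If $\varphi$ is unsatisfiable, then $\rho(\theta)\ge\tau/(512m)$. If it is satisfiable, then $\rho(\theta)\le16m\tau^2$.*

*Proof.* In the first case the empty set certifies $-\mathbf 1$. In the second, a satisfying $\sigma$ gives the alternative $\theta(\varphi,\sigma)$ at distance $2\epsilon$. □

We may take $\tau$ to be any small enough inverse polynomial. So, unless P = NP, no gap computable in polynomial time always lies between $\rho^{2-\eta}/\mathrm{poly}(m,d)$ and $\rho\cdot\mathrm{poly}(m,d)$. The square in Theorem 3.1 is unavoidable for any such measure.

### 4.2. Lower bound

**Theorem 4.3.** *Assume NP ⊄ BPP, and fix $\eta\in(0,1)$ and $\kappa\ge1$. No efficient algorithm is $\delta$-correct for every input $\delta$ and, on every standard instance, stops with probability at least $3/4$ within*

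$$(md)^\kappa\rho^{-4+\eta}L+(md/\rho)^\kappa L^{1-\eta}$$

*pulls.*

*Proof.* Suppose such an algorithm exists, and let $\varphi$ be a CNF formula. Add a fresh variable and a unit clause requiring it to be true. This preserves satisfiability and makes $\varphi$ false at $-\mathbf 1$. Take $\gamma=\tau$ and $\theta=\theta(\varphi,-\mathbf 1)$, and put

$$N_0=(md)^\kappa(2/r)^{4-\eta}L+(2md/r)^\kappa L^{1-\eta}.$$

Since $\epsilon=8m\tau^2$, we have $\epsilon^2(2/r)^{4-\eta}\le64m^2(1024m)^4\tau^\eta$. We can therefore choose an inverse-polynomial $\tau$ with $18\epsilon^2(md)^\kappa(2/r)^{4-\eta}\le1/8$. We then choose $\delta$, with $L$ polynomial in $m$, so that

$$18\epsilon^2N_0+\log2\le L/4 .$$

Simulate the algorithm on $\theta$ for at most $N_0$ pulls. This takes polynomial time. Let $E$ be the event that the algorithm stops and outputs $\mathcal X^*(\theta)$, which is the set of all arms except the flag.

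If $\varphi$ is unsatisfiable, the standard instances near $\theta$ have the same answer and radius at least $r/2$. By continuity, $\mathbb P_\theta(E)\ge3/4-\delta\ge0.65$.

If $\sigma$ satisfies $\varphi$, then $\lambda=\theta(\varphi,\sigma)$ is stable and uses the flag. By continuity, $\mathbb P_\lambda(E)\le\delta$. Each pull has divergence at most $18\epsilon^2$, so (2) gives $\mathbb P_\theta(E)\le1/4$.

Repeating the simulation decides satisfiability with bounded error. □

## 5. Fixed-Budget Algorithms and Lower Bound

Now the knapsacks limit exploration, and arms differ in how costly they are to sample. We measure an instance by

$$H(\theta)=\frac mb+\Big(\max_{x\in\mathcal D(\theta)}\ \inf_{\lambda\in\mathrm{Alt}(\theta)}\sum_ix_i\|\lambda_i-\theta_i\|^2\Big)^{-1}.$$

The first term pays for one pull of each arm. The second is, up to a constant, the Gaussian characteristic time (Garivier & Kaufmann, 2016), with sampling proportions restricted to the feasible region. This measure differs from the vertex-gap measure of Li et al. (2023). It satisfies

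$$\frac1{(d+1)\rho^2}\le H\le\frac{2m}{b\rho^2},\tag{4}$$

where the upper bound uses $x=(b/m)\mathbf 1$.

Since $\mathbf 1\in(m/b)\mathcal D(\theta)$ and $\mathcal D(\theta)$ is convex, each stable instance has an *allocation* $n^\theta$ such that

$$n^\theta\in H(\theta)\,\mathcal D(\theta),\qquad n^\theta\ge\mathbf 1,\qquad \sum_in_i^\theta\|\lambda_i-\theta_i\|^2\ge1\ \ \text{for all }\lambda\in\mathrm{Alt}(\theta).\tag{5}$$

Put $\zeta=1/(8(d+1)T)$ and $\Lambda=m(d+1)\log(1/\zeta)$.

### 5.1. SplitOAK and PairOAK algorithms

SplitOAK is efficient and needs no parameter. It pulls each arm until that arm has been pulled $\lfloor T/m\rfloor$ times or has used more than $B/m-1$ of some resource. It outputs the support of an optimal solution of the empirical LP.

PairOAK takes a bound $h$ on $H$ and is not efficient. Divide $[0,1]^{(d+1)\times m}$ into cubes of side $\zeta$. From each cube that contains a stable matrix with $H\le h$, choose one such matrix. The chosen matrices form a set $\mathcal N$ of size at most $e^\Lambda$.

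PairOAK independently rounds each observed coordinate $Y$ to a Bernoulli($Y$) bit. Let $\mathcal L(\lambda)$ be the likelihood of the bits seen so far under the smoothed means $\tilde\lambda=(\lambda+\zeta)/(1+2\zeta)$.

**Algorithm 2** PairOAK

```
Input: horizon T, budget B, complexity bound h
if all members of 𝒩 have the same answer then output it and stop
while fewer than T rounds have passed and no resource use exceeds B − 1 do
    Weight each ordered pair (λ, λ') in 𝒩 with different answers
        in proportion to (𝓛(λ) 𝓛(λ'))^(1/4)
    π ← the distribution of the first member of the pair
    q_i ← the largest q with π(n_i^λ ≥ q) ≥ 1/(8m)
    x_i ← E_π[min(n_i^λ, q_i)] / h
    Pull arm i with probability x_i, and idle with the remaining probability
end while
Output the answer of a maximizer of 𝓛 over 𝒩
```

### 5.2. Theoretical result

**Theorem 5.1.** *Let $\theta$ be a stable instance.*

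*(a) SplitOAK errs with probability at most $\exp(3\Lambda-T/(8mH(\theta)))$.*

*(b) If $H(\theta)\le h$, PairOAK errs with probability at most $\exp(3\Lambda-T/(2000h))$.*

*(c) If $m\ge2$ and $h\ge256m$, every algorithm errs with probability at least $\frac14\exp(-144T/h)$ on some standard instance with $H\le h$.*

*Proof sketch.* For (b), the allocations of two instances with different answers must overlap on arms where the instances differ. Hence the total weight of conflicting pairs shrinks at rate $\Omega(1/h)$. The caps $q_i$ ensure that a round can be expensive only if it is informative. See Appendix D. □

### 5.3. Lower bound

Parts (b) and (c) show that the minimax error exponent is $\Theta(T/h)$ as $T\to\infty$. An efficient algorithm loses almost the whole factor $m$ that separates (a) from (b).

**Theorem 5.2.** *Assume NP ⊄ BPP, and fix $\eta\in(0,1)$ and $\kappa\ge1$. No efficient algorithm, even one given $h$, has error probability at most*

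$$\exp\Big(\Lambda^\kappa-\frac{T}{m^{1-\eta}h}\Big)$$

*for all $T$ and $h$ and all standard instances with $H\le h$.*

*Proof sketch.* Embed many formulas on disjoint variables, only one of which is satisfiable. A learner with this guarantee must pull the variable arms of that formula unusually often. Its sampling frequencies then let us prune the search tree of a formula with a unique solution. See Appendix E. □

## 6. Special Cases

### 6.1. Known consumption

Suppose the learner is given $C$ as a rational matrix of bit length $\langle C\rangle$. Let $\rho_\mu$ be the stability radius when only rewards may change. The algorithm of Theorem 3.3, with $C$ held fixed, needs $\tilde O(m\rho_\mu^{-2}L)$ pulls.

**Theorem 6.1.** *Assume NP ⊄ BPP, and let $\delta=1/100$. No efficient algorithm, given $C$, has both of these properties on every stable Bernoulli instance: it errs with probability at most $\delta$, and it stops within $\mathrm{poly}(m,d,\langle C\rangle,1/\rho_\mu)$ pulls with probability at least $3/4$.*

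*Proof.* Repeat the proof of Theorem 4.3 with $\gamma=1/(1024m)$ and $\tau=2^{-m}\gamma$. The matrix $C$ has polynomial bit length and does not depend on $\sigma$.

If $\varphi$ is unsatisfiable, Theorem 4.1 gives $\rho_\mu\ge\gamma/16$. So $\mathbb P_\theta(E)\ge0.74$ for some $N_0$ polynomial in $m$. If $\varphi$ is satisfiable, then $\epsilon\le2^{-m}$ and (2) give $\mathbb P_\theta(E)\le(18\epsilon^2N_0+\log2)/\log100\le1/4$ for large $m$. Small formulas can be solved directly. □

### 6.2. Unknown complexity

PairOAK needs the input $h$. Without it, a factor of order $m$ is lost whatever the running time, so SplitOAK has the optimal worst-case ratio to $H$ up to a constant. In best arm identification the corresponding loss is only logarithmic (Karnin et al., 2013; Carpentier & Locatelli, 2016). The reason is that OAK contains the positivity task, to which the argument of Degenne (2023) applies.

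**Proposition 6.2.** *For every $m\ge4$ there are stable instances $\theta,\theta^1,\dots,\theta^{m-3}$ with the following property. Any algorithm that errs with probability at most $1/2$ on $\theta$ errs on some $\theta^v$ with probability at least*

$$\frac14\exp\Big(-\frac{10^4\,T}{(m-3)H(\theta^v)}\Big).$$

*Proof.* Let $F$ be a single clause of $m-3$ positive literals, with the parameters of Lemma E.1. Let $\theta=\theta(F,-\mathbf 1)$, and let $\theta^v$ encode the assignment in which only $v$ is true. The set $\{v\}$ certifies that assignment, so $H(\theta^v)\le260/\epsilon^2$. Some $v$ has $\mathbb E_\theta[N_v]\le T/(m-3)$. Apply (2) to the event that the output is $\mathcal X^*(\theta)$. □

## 7. Related Work

### 7.1. Pure exploration problems

Garivier & Kaufmann (2016) characterized the asymptotic fixed-confidence complexity of best arm identification. Degenne (2023) compared fixed-budget algorithms with the best static allocation. He showed that uniform sampling loses at most a factor $m$, and Theorem 5.1(a) is a knapsack version of that fact. Balagopalan et al. (2026) proved that a fixed budget is no harder than fixed confidence, up to logarithms. Theorems 4.3 and 5.1(a) show that, for efficient OAK algorithms, fixed confidence is quadratically harder.

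PairOAK uses ideas from top-two sampling (Russo, 2016) and from the analysis of Thompson sampling (Russo & Van Roy, 2016). Its overlap inequality is a hybrid argument familiar from query complexity (Ambainis et al., 2018).

### 7.2. Bandits with knapsacks

Li et al. (2021) identify the optimal arms and the binding resources as a step toward logarithmic regret. Li et al. (2023) posed OAK and stated error bounds in terms of vertex gaps. Tang et al. (2024) reported errors in the proofs of those bounds, and we do not use them. Their own guarantee concerns the full basis, with no knapsack on exploration.

Carlsson et al. (2024) and Das & Basu (2026) give asymptotically optimal algorithms for finding an optimal or near-optimal policy under known and unknown constraints, respectively. Jiang & Zhang (2026) identify supports in noisy saddle-point problems by comparing LP values. Li & Cheung (2026) seek the arm of largest reward under resource limits. To our knowledge, no computational lower bound was known for these tasks.

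### 7.3. Computational hardness

Computational barriers are known in reinforcement learning with linear features (Kane et al., 2022), for general bandit function classes (Brukhim et al., 2025), and for robust bandits (Kosoy & Pathak, 2026). In OAK the arms are listed explicitly and have unrelated parameters, and our barrier is matched by an algorithm.

Invariance of the optimal support is a topic of LP sensitivity analysis (Ghaffari Hadigheh & Terlaky, 2006; Hladík, 2011). The square root in Theorem 3.1 follows the idea of Brøndsted & Rockafellar (1965) and of the conversion to well-supported equilibria (Chen et al., 2009). Evaluating Boolean expressions by an LP is classical (Dobkin et al., 1979). What Theorem 4.1 adds is that the support hides the assignment and tolerates errors of nearly square-root size. The pruning in Appendix E is in the spirit of arguments about membership-comparable sets (Sivakumar, 1999).

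## 8. Conclusion

Unless NP ⊆ BPP, OAK has no efficient algorithm with near-optimal sample complexity. With fixed confidence, the best efficient rate is $\rho^{-4}$, against an optimum of $\rho^{-2}$. With a fixed budget, efficiency costs a factor $m^{1-o(1)}$ in the error exponent.

These are worst-case results, and our constructions use a growing number of resources. We have not optimized the power of $b$ in Theorem 3.2 or the prefactor $e^{3\Lambda}$ in Theorem 5.1. It remains open whether similar gaps occur on natural random instances.

## References

Ambainis, A., Kokainis, M., Prūsis, K., and Vihrovs, J. All classical adversary methods are equivalent for total functions. *STACS*, 2018.

Badanidiyuru, A., Kleinberg, R., and Slivkins, A. Bandits with knapsacks. *FOCS*, 2013.

Balagopalan, K., Li, Y., Zhao, Y., Nguyen, T., Daitche, A., Nassif, H., and Jun, K.-S. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. *ICML*, 2026.

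Brøndsted, A. and Rockafellar, R. T. On the subdifferentiability of convex functions. *Proceedings of the AMS*, 1965.

Brukhim, N., Pacchiano, A., Dudík, M., and Schapire, R. On the hardness of bandit learning. arXiv:2506.14746, 2025.

Carlsson, E., Basu, D., Johansson, F. D., and Dubhashi, D. Pure exploration in bandits with linear constraints. *AISTATS*, 2024.

Carpentier, A. and Locatelli, A. Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*, 2016.

Chen, X., Deng, X., and Teng, S.-H. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 2009.

Das, U. and Basu, D. Learning to explore with Lagrangians for bandits under unknown constraints. *AISTATS*, 2026.

Degenne, R. On the existence of a complexity in fixed budget bandit identification. *COLT*, 2023.

Dobkin, D., Lipton, R. J., and Reiss, S. Linear programming is log-space hard for P. *Information Processing Letters*, 1979.

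Garivier, A. and Kaufmann, E. Optimal best arm identification with fixed confidence. *COLT*, 2016.

Ghaffari Hadigheh, A. and Terlaky, T. Sensitivity analysis in linear optimization: Invariant support set intervals. *European Journal of Operational Research*, 2006.

Hladík, M. Tolerance analysis in linear systems and linear programming. *Optimization Methods and Software*, 2011.

Jiang, J. and Zhang, M. An LP-based approach for bilinear saddle point problem with instance-dependent guarantee and noisy feedback. arXiv:2602.12513, 2026.

Kane, D., Liu, S., Lovett, S., and Mahajan, G. Computational-statistical gap in reinforcement learning. *COLT*, 2022.

Karnin, Z., Koren, T., and Somekh, O. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

Kosoy, V. and Pathak, V. On the computational tractability of robust bandits. arXiv:2610.08740, 2026.

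Li, S., Zhang, L., Yu, Y., and Li, X.-Y. Optimal arms identification with knapsacks. *ICML*, 2023.

Li, X., Sun, C., and Ye, Y. The symmetry between arms and knapsacks: A primal-dual approach for bandits with knapsacks. *ICML*, 2021.

Li, Z. and Cheung, W. C. Learning with a budget: Identifying the best arm with resource constraints. arXiv:2602.24146, 2026.

Russo, D. Simple Bayesian algorithms for best arm identification. *COLT*, 2016.

Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

Sivakumar, D. On membership comparable sets. *Journal of Computer and System Sciences*, 1999.

Tang, D., Jain, R., Nayyar, A., and Nuzzo, P. Pure exploration for constrained best mixed arm identification with a fixed budget. arXiv:2405.15090, 2024.

Tzeng, R.-C., Wang, P.-A., Proutiere, A., and Lu, C.-J. Closing the computational-statistical gap in best arm identification for combinatorial semi-bandits. *NeurIPS*, 2023.

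Valiant, L. G. and Vazirani, V. V. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.

## A. Analysis of Complexity Measure (Theorem 3.1)

Shifting $x_i$ by one and applying LP duality gives

$$\mathrm{OPT}^{+i}=\min\{b\|w\|_1+w_0+R_i:\ (w,w_0)\text{ is dual feasible}\}.\tag{6}$$

Let arm $i$ attain $\Gamma$, and fix $s>\sqrt\Gamma$. It suffices to show that $\rho\le22s/b^2$. Since $\rho\le1$, we may assume $s\le b/10$.

**An almost optimal pair.** If $i\in\mathcal X^*$, let $x$ attain $\mathrm{OPT}^{-i}$ and let $(w,w_0)$ be dual optimal. If $i\notin\mathcal X^*$, let $x$ be optimal and let $(w,w_0)$ attain (6). In this second case $R_i\le\Gamma\le s$.

In both cases the duality gap is at most $\Gamma$. With the slacks $u_j=b-(Cx)_j$ and $u_0=1-\|x\|_1$, this says

$$\sum_kx_kR_k+\sum_{j=0}^dw_ju_j\le s^2.\tag{7}$$

Also $b\|w\|_1\le\mathrm{OPT}+\Gamma\le2$.

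**Deleting weights.** Obtain $(w',w_0')$ by zeroing the coordinates with $u_j>s$. By (7), the $\ell_1$ change is at most $s$. Obtain $x'$ from $x$ in three steps.

1. Zero the coordinates with $R_k>s$. By (7), the $\ell_1$ change is at most $s$.
2. If $i\notin\mathcal X^*$, multiply the vector by $1-s/2$ and add $s/2$ to coordinate $i$. The change is at most $s$. The sum does not decrease, and it stays at most one.
3. If $u_0\le s$, rescale the vector to have sum one. The change is at most $2s$.

Thus $\|x'-x\|_1\le4s$, and $R_k\le s$ on the support of $x'$. That support differs from $\mathcal X^*$ at arm $i$.

**Changing the data.** Consider each resource $j$ with $u_j\le s$ or $(Cx')_j>b$. It satisfies $|b-(Cx')_j|\le5s$, and so $\|x'\|_1\ge(Cx')_j\ge b/2$. Add $(b-(Cx')_j)/\|x'\|_1$ to every entry of row $j$. This makes the row tight at $x'$ and changes each entry by at most $10s/b$. Call the resulting matrix $C'$.

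Put $\bar\mu_k=w'^\top C'_k+w'_0$. Then

$$|\bar\mu_k-\mu_k-R_k|\le s+\frac2b\cdot\frac{10s}b\le\frac{21s}{b^2}.$$

Set $\mu'_k=\bar\mu_k$ on the support of $x'$, and $\mu'_k=\min(\mu_k,\bar\mu_k)$ elsewhere. Each reward changes by at most $22s/b^2$.

For $(\mu',C')$, the vectors $x'$ and $(w',w'_0)$ are feasible and satisfy complementary slackness. So $x'$ is optimal, and $(\mu',C')\in\mathrm{Alt}(\theta)$. □

## B. Analysis of Fixed Confidence (Theorems 3.2 and 3.3)

### B.1. Main lemmas

**Lemma B.1.** *If two matrices with entries in $[0,1]$ differ by at most $\zeta$ in each entry, their values of $G_i$ and of $S_i$ differ by at most $24\zeta/b$.*

*Proof.* Take any of the three programs, and let $x$ be optimal for one matrix, with value $A$. Then $\|x\|_1\le3$ and $0\le A\le3$. The vector $x/(1+3\zeta/b)$ is feasible for the other matrix. Its value there is at least $(A-3\zeta)/(1+3\zeta/b)\ge A-12\zeta/b$. The argument is symmetric, and each gap is a difference of two such values. □

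**Lemma B.2.** *If $\lambda\in\mathrm{Alt}(\theta)$ has entries in $(0,1)$, it is a limit of instances that satisfy Assumption 2.1 and whose answers differ from $\mathcal X^*(\theta)$.*

*Proof.* Write $\lambda=(\mu,C)$. Take an optimal $x$ whose support disagrees with $\mathcal X^*(\theta)$ at some arm $i$, and a small $s>0$.

If $x_i>0$, raise $\mu_i$ by $s$. Then $G_i\ge sx_i>0$.

If $x_i=0$, lower $\mu_i$ by $s$. An optimal dual solution stays optimal, and now has $R_i\ge s$. Next replace the right-hand sides $b$ and $1$ by $b-sC_{ji}$ and $1-s$. Up to a constant, this subtracts $sR_i$ from the dual objective. Hence every dual optimum of the new program has $R_i\ge s$. After rescaling $x$, the new program is (1) with row $j$ of $C$ multiplied by $b(1-s)/(b-sC_{ji})$. For that matrix, (6) gives $S_i>0$.

In both cases the modified matrix tends to $\lambda$ as $s\to0$. By Lemma B.1 the positive gap persists on a neighborhood of the modified matrix. That neighborhood contains instances satisfying Assumption 2.1. □

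### B.2. Proof of Theorem 3.2

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every estimate in every phase $p$ is accurate to $2^{-p}$. Work on this event.

By Lemma B.1, an empirical gap above $24\cdot2^{-p}/b$ implies that the true gap is positive. So the output is correct. The algorithm stops by the first phase with $48\cdot2^{-p}/b<\Gamma$, having made $\tilde O(m(b\Gamma)^{-2}L)$ pulls. Theorem 3.1 gives the stated bound. Each phase solves $2m+1$ linear programs, so the algorithm is efficient. □

### B.3. Proof of Theorem 3.3

Sample as in GapOAK. Stop when all optimal solutions for all matrices within $2^{-p}$ of the estimate have the same support, and output that support. On the event above, this rule is correct and stops once $2\cdot2^{-p}<\rho$.

For the converse, fix $\rho'\in(\rho,1/8)$. Lemma B.2 gives an instance $\lambda$ within $\rho'$ of $\theta$ that satisfies Assumption 2.1 and has a different answer. Its entries lie in $[1/8,7/8]$, so each pull has divergence at most $10(d+1)\rho'^2$.

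We may assume that the number of pulls $N$ has finite mean. Apply (2) to the event of stopping within $n$ pulls with output $\mathcal X^*(\theta)$, and let $n\to\infty$. This gives

$$10(d+1)\rho'^2\,\mathbb E_\theta[N]\ge(1-\delta)L-\log2\ge L/2 .$$

Finally let $\rho'\to\rho$. □

## C. Analysis of the Embedding (Theorem 4.1)

Write $\lambda=(\mu',C')$. Let $x$ be any optimal solution for $\lambda$, and let $(w,w_0)$ be an optimal dual solution, with reduced costs $R_i$. Put $\beta=\tau/16$. If $x\ge0$ and $\mathbf 1^\top x=1$, then $(Cx)_j-1/2=f_j(\xi)/(32m)$. Therefore

$$\big|32m\big((C'x)_j-1/2\big)-f_j(\xi)\big|\le\beta.\tag{8}$$

**Step 1: the time constraint is tight.** Let $x^\circ$ have $y=0$, all $z_c=2$ and all $t_k=0$, with the remaining unit mass on the filler. Every $f_j$ is at most $-1$ there, so $(C'x^\circ)_j\le1/2-1/(64m)$.

All rewards are within $3\gamma$ of $1/2$. Strong duality and $\sum_ix_i^\circ R_i\ge0$ give

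$$\tfrac12\|w\|_1+w_0\le\tfrac12+3\gamma,\qquad \Big(\tfrac12-\tfrac1{64m}\Big)\|w\|_1+w_0\ge\tfrac12-3\gamma .$$

Hence $\|w\|_1\le384m\gamma\le3/8$ and $w_0>0$. So $\mathbf 1^\top x=1$.

**Step 2: approximate optimality conditions.** Put $p_j=w_j/8$. By (8) and complementary slackness,

$$f_j(\xi)\le\beta\ \text{ for all }j,\qquad f_j(\xi)\ge-\beta\ \text{ whenever }p_j>0.\tag{9}$$

Denote the multipliers of the three families in (3) by $p_v^\pm$, $p_{c\ell}$ and $p_c$. Let $P_c=p_c+\sum_{\ell\in c}p_{c\ell}$. Since $C_{ji}-C_{j0}=f_{ji}/8$, we have

$$R_c-R_0=2\gamma-P_c+e_c,\tag{10}$$

$$R_k-R_0=\sum_{c\in\varphi_k}p_c-\gamma+e_k,\tag{11}$$

$$R_v-R_0=p_v^+-p_v^-+\tau\sum(\pm p_{c\ell})-\epsilon\sigma_v+e_v.\tag{12}$$

The sum in (12) runs over the occurrences of $v$ in clauses. The errors satisfy

$$|e_i|\le(1+\|w\|_1)\big(\|\lambda_i-\theta_i\|_\infty+\|\lambda_0-\theta_0\|_\infty\big).$$

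So $|e_i|\le\gamma/4$ for all $i$, and $|e_v|\le\epsilon/2$ for $v\in U$.

**Step 3: all arms other than flags are used.** By (9), $|y_v|\le1+\beta$ and $z_c\ge\tau/2-\beta$. So the variable and clause arms have positive weight and zero reduced cost. Since $R_0\ge0$, (10) gives $P_c\ge7\gamma/4$.

Suppose $t_k>0$. Then $R_k=0$, and (11) gives $\sum_{c\in\varphi_k}p_c\le5\gamma/4$. So each clause $c\in\varphi_k$ has a literal with $p_{c\ell}>0$. By (9), that literal satisfies

$$\tau\ell(y)\ge z_c-\beta\ge t_k+\tau/2-2\beta>0.\tag{13}$$

In particular, $z_c<1$ and $t_k<1$. If instead $t_k=0$, each clause $c\in\varphi_k$ still has some positive multiplier, and (9) again gives $z_c<1$.

Thus $\xi_i<4$ for all $i\ne0$, which forces $x_0>0$ and $R_0=0$. Now (10) and (11) give

$$P_c\le9\gamma/4\ \text{ for all }c,\qquad \sum_{c\in\varphi_k}p_c\ge3\gamma/4\ \text{ for all }k.\tag{14}$$

**Step 4: $y$ follows $\sigma$ on $U$.** By (14), the term $\tau\sum(\pm p_{c\ell})$ in (12) has absolute value at most $9m\gamma\tau/4<\epsilon/2$. For $v\in U$ it follows that $\sigma_v(p_v^+-p_v^-)>0$. By (9), $\sigma_vy_v\ge1-\beta$.

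**Step 5: the flags.** Suppose $t_k>0$. By (13), the sign vector of $y$ satisfies $\varphi_k$, however zeros are resolved. This vector agrees with $\sigma$ on $U$. Since $U$ certifies $\sigma$, the assignment $\sigma$ satisfies $\varphi_k$.

Conversely, suppose $\sigma$ satisfies $\varphi_k$. Each clause of $\varphi_k$ contains a true literal whose variable is in $U$. Otherwise we could falsify the clause without changing $\sigma$ on $U$. By (14), some $c\in\varphi_k$ has $p_c>0$. Let $\ell$ be such a literal of $c$. Step 4 and (9) give

$$t_k\ge z_c-\tau/2-\beta\ge\tau\ell(y)-\tau/2-2\beta\ge\tau/2-3\beta>0 .\qquad\square$$

## D. Analysis of Fixed-Budget Algorithms (Theorem 5.1)

We use the following fact. If $c_t\in[0,1]$ is adapted to a filtration $(\mathcal F_t)$, then

$$\exp\Big(\sum_{s\le t}\big(c_s-2\,\mathbb E[c_s\mid\mathcal F_{s-1}]\big)\Big)\ \text{ is a supermartingale}.\tag{15}$$

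This holds because $e^c\le1+2c$ on $[0,1]$. Both algorithms respect the budgets by construction.

### D.1. Proof of part (a)

We may assume $T\ge8mH$, since the bound is trivial otherwise. Let $k_i=\lceil Tn_i^\theta/(8mH)\rceil$. By (5), we have $k_i\le Tn_i^\theta/(4mH)\le T/(4m)$ and $k_iC_{ji}\le B/(4m)$.

By (15), the first $k_i$ pulls of arm $i$ use more than $B/m-1$ of resource $j$ with probability at most $e^{1-B/(2m)}\le e^{1-T/(2H)}$. Outside these $md$ events, $N_i\ge k_i$ for every $i$. An error means that the estimate $\hat\theta$ lies in $\mathrm{Alt}(\theta)$. By (5), it then implies

$$\sum_iN_i\|\hat\theta_i-\theta_i\|^2\ge\frac T{8mH}.$$

For the average $\hat a$ of a fixed number $N$ of samples with mean $a$, integrating Hoeffding's bound gives $\mathbb E e^{N(\hat a-a)^2}\le3$. Now use independence, Markov's inequality, and a union bound over the at most $T^m$ count vectors. The error probability is at most

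$$\big(T^m3^{m(d+1)}+emd\big)e^{-T/(8mH)}\le e^{3\Lambda-T/(8mH)}.\qquad\square$$

### D.2. Proof of part (b)

We may assume $T\ge h$, so that $\zeta\le b$. Let $\theta^0\in\mathcal N$ be the matrix chosen from the cube of $\theta$. By (4), $\rho(\theta)>\zeta$, so $\theta^0$ has the correct answer. We may assume that $\mathcal N$ contains two different answers.

Let $\mathsf d(a,a')=\min(1,\|a-a'\|)$, which is a metric. The rounded observation of arm $i$ has the product Bernoulli law $P_{\theta_i}$. Define

$$D_i(\lambda)=1-\sum_z\sqrt{P_{\theta_i}(z)P_{\tilde\lambda_i}(z)} .$$

The sum factors over coordinates, and a coordinate with means $a,a'$ contributes a factor of at most $\sqrt{1-(a-a')^2}$. Hence

$$D_i(\lambda)\ge1-e^{-\|\tilde\lambda_i-\theta_i\|^2/2}\ge\mathsf d(\tilde\lambda_i,\theta_i)^2/3.\tag{16}$$

That factor is also at most $1-(\sqrt a-\sqrt{a'})^2/2$, and $a\le2a'+2(\sqrt a-\sqrt{a'})^2$. Writing $C^\lambda$ for the consumption matrix of $\lambda$, we obtain

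$$C_{ji}\le2C^\lambda_{ji}+2\zeta+4D_i(\lambda).\tag{17}$$

**Step 1: allocations overlap.** Let $\lambda,\lambda'\in\mathcal N$ have different answers, with allocations $n,n'$. Form a matrix whose column $i$ is $\lambda_i$ if $n_i\ge n_i'$, and $\lambda'_i$ otherwise. It lies in $\mathrm{Alt}(\lambda)$ or in $\mathrm{Alt}(\lambda')$. In either case (5) gives

$$\sum_i\min(n_i,n'_i)\,\|\lambda_i-\lambda'_i\|^2\ge1 .$$

Since $n,n'\ge\mathbf 1$, the same inequality holds with $\mathsf d$ in place of the norm. Smoothing shrinks squared distances by a factor of at most $(1+2\zeta)^2\le2$. The triangle inequality and (16) now give

$$1\le12\sum_i\big(n_i'D_i(\lambda)+n_iD_i(\lambda')\big).\tag{18}$$

**Step 2: every round is informative.** In a given round, let $\bar n_i^\lambda=\min(n_i^\lambda,q_i)$ and $g=\sum_ix_i\,\mathbb E_\pi D_i(\lambda)$.

The distribution on pairs is symmetric, and the two members of a pair have different answers. So each answer has $\pi$-mass at most $1/2$. Also $\pi(n_i^\lambda>q_i)<1/(8m)$ for each $i$.

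Hence, with probability at least $1/4$, two independent draws from $\pi$ have different answers and are unaffected by the caps. On that event (18) holds with the capped allocations. Taking expectations gives $1/4\le24hg$, that is,

$$g\ge\frac1{96h}.\tag{19}$$

**Step 3: information bounds consumption.** The definition of $q_i$ gives $\bar n_i^\lambda\le q_i\le8mhx_i$. By (5) and (17), the expected use of resource $j$ in the round is

$$\frac1h\,\mathbb E_\pi\sum_i\bar n_i^\lambda C_{ji}\le2b+2\zeta+32mg\le416\,bhg.\tag{20}$$

The last inequality uses (19), $\zeta\le b$ and $m\le bh$.

**Step 4: the potential.** Let $\mathcal L_t^*$ be the likelihood of the bits after $t$ rounds under the true means $\theta$. Define

$$\Phi_t=\sum_{(\lambda,\lambda')}\Big(\frac{\mathcal L_t(\lambda)\mathcal L_t(\lambda')}{(\mathcal L_t^*)^2}\Big)^{1/4},$$

where the sum runs over ordered pairs in $\mathcal N$ with different answers.

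By the AM–GM inequality, a pull of arm $i$ multiplies a term by a factor with mean at most $1-(D_i(\lambda)+D_i(\lambda'))/2$. So $\mathbb E[\Phi_t\mid\mathcal F_{t-1}]\le(1-g_t)\Phi_{t-1}$. Thus $\Phi_t\exp(\sum_{s\le t}g_s)$ is a supermartingale, and $\Phi_0\le e^{2\Lambda}$.

Each bit's probability under $\tilde\theta^0$ is at least $1/(1+2\zeta)$ times its true probability. So $\mathcal L_t(\theta^0)/\mathcal L_t^*\ge e^{-2\zeta(d+1)T}=e^{-1/4}$. If the output is wrong, then $\theta^0$ and the maximizer of the likelihood form one of the pairs. The final potential is then at least $e^{-1/8}>1/2$.

**Step 5: conclusion.** Let $A$ be the sum of $g_t$ over the run, and put $u=T/(2000h)$. By Step 4 and optional stopping, the probability of an error with $A\ge u$ is at most $2e^{2\Lambda-u}$.

If $A<u$, then (19) shows that the run ended before round $T$. So the use of some resource exceeded $B-1$. By (20), its conditional means sum to at most $416bhu\le B/4$. By (15), this has probability at most $de^{1-B/2}\le de^{1-u}$.

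The two bounds add up to at most $e^{3\Lambda-u}$. □

### D.3. Proof of part (c)

Let $\epsilon=2/\sqrt h\le1/8$. Give arms 1 and 2 the rewards $1/2\pm\epsilon$, in either order, and set all other entries to $1/4$. This defines two standard instances, with answers $\{1\}$ and $\{2\}$.

Take $n_1=n_2=h/4$ and $n_i=64$ for the other arms. If $\sum_in_i\|\lambda_i-\theta_i\|^2<1$, then no resource binds for $\lambda$ and the best arm is unchanged. Also $n\in\|n\|_1\mathcal D(\theta)$. So $H\le2m+h/2+64m\le h$ for both instances.

Each pull has divergence at most $18\epsilon^2=72/h$. If the error on one instance is at most $1/2$, then (2) shows that the error on the other is at least $\frac14e^{-144T/h}$. □

## E. Analysis of the Fixed-Budget Lower Bound (Theorem 5.2)

**Lemma E.1.** *Let $\gamma=\tau=2^{-12}m^{-3}$, and let $U$ certify $\sigma$. Then $H\le130(|U|+1)/\epsilon^2$ on a neighborhood of $\theta=\theta(F,\sigma)$.*

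*Proof.* Let $n_i=r^{-2}+64\epsilon^{-2}\mathbf 1\{i\in U\cup\{0\}\}$. By Theorem 4.1, no $\lambda$ with $\sum_in_i\|\lambda_i-\theta_i\|^2<1$ is an alternative. We have $n\in2\|n\|_1\mathcal D(\theta)$, $r=m\epsilon$ and $m\ge4$. Hence

$$H(\theta)\le2m+\frac{2m}{r^2}+\frac{128(|U|+1)}{\epsilon^2}\le\frac{129(|U|+1)}{\epsilon^2}.$$

Nearby matrices have the same alternatives. By the triangle inequality, a slightly larger multiple of $n$ works for them. □

Suppose that an algorithm as in Theorem 5.2 exists.

**Step 1: pruning a list of formulas.** Let $s\ge2$ and $M=\lceil(2\cdot10^5s^2)^{1/\eta}\rceil$. Let $F$ consist of $M$ formulas on disjoint variable sets. Suppose that each is false at $-\mathbf 1$, that each has at most $s$ variables and clauses in total, and that at most one is satisfiable. We show how to select at most $M/4$ formulas in polynomial time, so that the satisfiable one, if there is one, is selected with probability at least $1-2^{-M}$.

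Here $m\le2Ms$. Use the parameters of Lemma E.1, and set $\theta=\theta(F,-\mathbf 1)$ and $h=130(s+1)/\epsilon^2$. Since $\Lambda$ is logarithmic in $T$, we can choose a polynomially large $T$ with

$$q:=\frac T{m^{1-\eta}h}\ge2\Lambda^\kappa+8 .$$

Suppose $\varphi_k$ is satisfiable, and let $U$ be its variable set. Let $\sigma$ satisfy $\varphi_k$ and equal $-1$ outside $U$, and put $\lambda=\theta(F,\sigma)$. The other formulas are unsatisfiable, so $U$ certifies both $-\mathbf 1$ and $\sigma$. By Lemma E.1 and continuity, the error probability is at most $e^{-q/2-4}$ on both $\theta$ and $\lambda$.

These two instances have different answers and differ only on the arms in $U$. So (2) gives

$$18\epsilon^2\sum_{v\in U}\mathbb E_\theta[N_v]\ge\frac12\Big(\frac q2+4\Big)-\log2\ge\frac q4 .$$

Consequently,

$$\frac1T\sum_{v\in U}\mathbb E_\theta[N_v]\ge\frac1{72\cdot130\,(s+1)(2Ms)^{1-\eta}}\ge\frac5M .$$

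The instance $\theta$ can be written down without knowing $k$ or $\sigma$. Simulate the algorithm on it $O(M^3)$ times. For each formula, average over the simulations the fraction of the $T$ rounds spent on its variable arms. Keep the formulas whose average is at least $4/M$.

The averages sum to at most one, so at most $M/4$ formulas are kept. By Hoeffding's inequality, $\varphi_k$ is kept with probability at least $1-2^{-M}$.

**Step 2: finding a unique satisfying assignment.** Let $\varphi$ have $n$ variables, $K$ clauses, and at most one satisfying assignment. Take $s=2n+K+2$, with $M$ as above. Maintain a list of at most $M/4$ distinct assignments to the first $l$ variables, starting with the empty assignment at $l=0$.

To pass from $l$ to $l+1$, extend each listed assignment in both ways. For each extension, form a copy of $\varphi$ on new variables. Add unit clauses that enforce the extension, and add one fresh variable that is required to be true. Pad the list to $M$ formulas with copies of $v\wedge\neg v$ on new variables. At most one of these formulas is satisfiable, so Step 1 reduces the list to at most $M/4$ extensions.

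After $n$ stages, the satisfying assignment, if it exists, is in the list with probability at least $1-n2^{-M}$. We check each listed assignment directly.

This is a randomized polynomial-time algorithm for satisfiability of CNF formulas promised to have at most one solution. By Valiant & Vazirani (1986), such an algorithm implies NP = RP. This contradicts NP ⊄ BPP. □
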